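# When Is a Logic Program Productive? An Exact Criterion for Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program is globally productive if some derivation, from some query, computes an infinite term in the limit. Existing productivity checks approximate this property by conditions on term matching and on loops. Since its definition quantifies over infinite derivations, it is not evident that finite observations can ever capture it exactly.

We prove that they do for all programs with *linear heads*, in which no clause head repeats a variable. Such a program is productive if and only if it has infinitely many partial answers. It then has a derivation whose output grows at least logarithmically, and this rate is optimal. A second exact criterion holds for fair derivations. It implies that a program with linear heads either has finitely many computed answers, or fairly computes an infinite, possibly non-ground, term.

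We then determine the complexity of productivity over every finite signature with a constant. For linear heads over the Peano numerals, a Turing-complete class, productivity without fairness is decidable and EXPSPACE-complete. Richer signatures, or fairness, make it $\Pi^0_1$-complete. One repeated head variable makes it $\Sigma^1_1$-complete, even for observationally productive programs.

## 1 Introduction

In logic programming (LP), the same clauses can define finite data, through successful derivations, and infinite data, through derivations that refine their answer forever. The second reading goes back to the computations at infinity of the 1980s [21].

**Example 1 (Two readings of a program).** The program $P_1$ is

0. `nat(0) ←`
1. `nat(s(X)) ← nat(X)`

For the query `nat(X)` it computes every numeral. By always choosing Clause 1, it also computes `nat(s(s(...)))` at infinity.

Komendantskaya, Johann and Schmidt [16] ask exactly which programs admit a derivation of the second kind, and call such programs *globally productive*. They propose an approximation, *observational productivity*: all derivations by term matching terminate, while some derivation by unification does not. They also remark that most inductive definitions have a coinductive reading, as $P_1$ does.

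Example 1 suggests an exact criterion. Perhaps a program computes an infinite term as soon as it computes arbitrarily large finite ones. König's lemma does not prove this, because a limit of derivations with large answers may produce nothing.

**Example 2 (Large answers with an unproductive limit).** The program $P_2$ is

0. `go(X) ← up(X,0)`
1. `up(X,N) ← up(X,s(N))`
2. `up(X,N) ← down(X,N)`
3. `down(s(X),s(N)) ← down(X,N)`
4. `down(0,0) ←`

The query `go(X)` computes every numeral. Its only infinite derivation repeats Clause 1 and never instantiates `X`. So the criterion fails for individual queries. The program is nevertheless productive, through the query `down(X,N)`.

**Example 3 (A repeated head variable).** Let $P_3$ consist of Clauses 0 and 1 of $P_2$ and the fact `up(X,X) ←`. It too computes every numeral. But no infinite derivation, from any query, instantiates anything.

Our main theorem says that the behaviour of $P_3$ is impossible without a repeated head variable. Clauses may overlap, and bodies may contain several atoms, repeated variables and existential variables. If the heads are linear, arbitrarily large finite answers always yield an infinite one.

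The description of global productivity in [16] does not mention fairness or groundness of the limit, while Lloyd [21] requires both. We therefore study three versions of the property, and prove completeness for the following classes. "Numerals" means that the only non-constant function symbol is a unary `s`.

| Heads | Required derivation | Numerals | Several unary symbols, none of higher arity | A symbol of arity $\ge 2$ |
|---|---|---|---|---|
| linear | productive | EXPSPACE | $\Pi^0_1$ | $\Pi^0_1$ |
| linear | productive and fair | $\Pi^0_1$ | $\Pi^0_1$ | $\Pi^0_1$ |
| linear | productive, fair, ground limit | $\Pi^0_1$ | $\Pi^0_1$ | $\Sigma^1_1$ |
| arbitrary | any of the three | $\Sigma^1_1$ | $\Sigma^1_1$ | $\Sigma^1_1$ |

In every entry other than $\Sigma^1_1$, we give an exact criterion in terms of finite derivations. In the $\Sigma^1_1$ entries, no criterion expressible in first-order arithmetic exists.

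Section 2 shows how to compute partial answers bottom-up. Section 3 establishes the criteria, Section 4 the decision procedure, and Section 5 the rest of the table. Sections 6 and 7 discuss related work and applications, and Section 8 concludes. Proofs not given in the text are in Appendix A.

## 2 Patterns and Skeletons

We fix a finite signature with a constant `0` and at least one non-constant function symbol. Programs are finite sets of definite clauses, queries are finite atoms, and unification includes the occurs check. An atom is *linear* if no variable occurs in it twice. A clause is *binary* if it has exactly one body atom.

We view atoms as trees. A *node* of an atom is an occurrence of a function symbol, constants included. The *size* $|A|$ is the number of nodes. The *depth* is the greatest distance of a node from the root, or $0$ if there are no nodes.

**Definition 1 (Productivity).** An SLD-derivation from $A$ with mgus $\theta_1,\theta_2,\dots$ has *partial answers* $A_t=\theta_t\cdots\theta_1(A)$. It is *productive* if $|A_t|\to\infty$. It is *fair* if every atom in every goal is eventually selected, possibly after instantiation. A program is

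- *productive* if some query has a productive derivation;
- *fairly productive* if some query has a fair productive derivation;
- *ground-productive* if some query has a fair productive derivation whose partial answers converge to a ground atom.

The last condition says that some atom is computable at infinity in the sense of [21]. By the partial or computed answers *of a program* we mean those of the most general queries $p(X_1,\dots,X_d)$, up to renaming.

A *pattern* is a finite or infinite variable-free atom in which a placeholder $\bot$ may stand for subterms. The placeholder does not count as a node. We identify a linear atom with the pattern obtained by replacing its variables by $\bot$. We abbreviate $p(\bot,\dots,\bot)$ to $\bot$ when $p$ is clear.

We write $a\sqsubseteq b$ if $b$ results from $a$ by filling in placeholders, and likewise for terms. Patterns with a common upper bound have a join $\sqcup$, obtained by superimposing them. A pattern is *ground* if it contains no $\bot$.

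**Definition 2 (Clauses as maps).** Let $c$ be a clause $H\gets B_1,\dots,B_k$ with linear head, and let $b_1,\dots,b_k$ be patterns. Suppose that $b_i\sqsubseteq\nu(B_i)$ for all $i$, for some assignment $\nu$ of pattern terms to variables. For the least such $\nu$, put
$$c(b_1,\dots,b_k)=\nu(H).$$
If there is no such assignment, $c(b_1,\dots,b_k)$ is undefined.

Explicitly, $\nu(X)$ is the join of the subterms of the $b_i$ at the positions where $B_i$ has $X$. These maps are *monotone*: decreasing the arguments keeps the result defined, and can only decrease it.

The *projections* of $c$ are the binary clauses $c^i=(H\gets B_i)$. A *chain* is a sequence $w=c_1c_2\cdots$ of binary clauses, each with the body predicate that heads the next. A finite chain acts by composition: $w(b)=c_1(c_2(\cdots c_m(b)\cdots))$. The chains *of a program* are those formed from projections of its clauses.

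**Definition 3 (Skeleton, value).** A *skeleton* is a finite or infinite tree with two kinds of vertices. An *open leaf* is labelled by a predicate. Any other vertex is labelled by a clause, and has one child of the appropriate predicate for each body atom. A skeleton is *complete* if it has no open leaves. The truncation $S|n$ turns the vertices of depth $n$ into open leaves.

The *value* $\mathrm{val}(S)$ of a finite skeleton is computed by putting $\bot$ at open leaves and applying the clause maps. It may be undefined. An infinite skeleton has a value if all its truncations do, and then $\mathrm{val}(S)=\bigsqcup_n\mathrm{val}(S|n)$.

**Lemma 1 (Values and derivations).** *Let $P$ have linear heads.*

1. *The partial answers of $P$ are exactly the values of finite skeletons.*
2. *If $P$ is productive, then a most general query has a productive derivation. $P$ is fairly productive iff some complete skeleton has an infinite value.*
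3. *If all function symbols have arity at most one, then $P$ is fairly productive iff it is ground-productive.*
4. *The value of a finite skeleton is $\bigsqcup_\ell w_\ell(\mathrm{val}(\ell))$, where $\ell$ ranges over its leaves and $w_\ell$ is the chain leading from the root to $\ell$.*
5. *If $b$ is finite and $w(b)$ is defined, then $\mathrm{depth}(w(b))\le\mathrm{depth}(w(\bot))+\mathrm{depth}(b)$.*
6. *A finite skeleton with a value has a* ground labelling: *each vertex receives a finite ground atom above the value of its subtree, and the labels of a clause vertex and its children form an instance of that clause.*

## 3 Shortest Chains: Exact Criteria for Productivity

Example 2 shows that we cannot take a limit of arbitrary derivations with large answers. Instead we take, among the chains for *all* predicates, a shortest one that reaches a given size. Such a chain cannot postpone its output.

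**Lemma 2 (Shortest chains produce early).** *Let $Q$ be a finite set of binary clauses with linear heads. There is a constant $C>1$ such that, for every $N\ge1$, if $c_1\cdots c_m$ is a shortest chain over $Q$ with $|c_1\cdots c_m(\bot)|\ge N$, then*
$$|c_1\cdots c_r(\bot)|\ \ge\ \log_C r-1\qquad\text{for all }1\le r\le m.$$

The idea is that a linear head cannot duplicate a node as the answer is passed upwards. If the first $r$ clauses contribute little to the answer, minimality prevents them from destroying much. They then merely move large subterms around inside a small context. There are few small contexts, and a repeated context would let us shorten the chain.

The bound does not depend on $N$, so it survives passage to a limit.

**Lemma 3 (Limits of shortest chains).** *If the patterns $w(\bot)$, for chains $w$ over $Q$, have unbounded size, then some infinite chain satisfies $|c_1\cdots c_r(\bot)|\ge\log_C r-1$ for all $r\ge 1$.*

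*Proof.* Choose a shortest chain for each $N$. Their prefixes form an infinite, finitely branching tree. Take an infinite branch and apply Lemma 2. ∎

A chain follows one body atom of each clause, whereas a fair derivation must also resolve all the others. We therefore consider the partial answers after $n$ rounds of breadth-first resolution.

**Definition 4 (Unfolding sequence).** $U_0$ consists of the patterns $p(\bot,\dots,\bot)$ for the predicates $p$ of $P$. $U_{n+1}$ consists of all defined patterns $c(b_1,\dots,b_k)$ with $c\in P$ and $b_1,\dots,b_k\in U_n$.

Each $U_n$ is finite and computable.

**Lemma 4 (Finite values are uniformly bounded).** *If $P$ has linear heads and no complete skeleton has an infinite value, then $\bigcup_n U_n$ is finite.*

Its proof uses compactness to replace all side branches by members of a fixed finite family, and then applies Lemma 3.

**Theorem 1 (Exact criteria).** *Let $P$ have linear heads.*

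*(a) $P$ is productive iff it has infinitely many partial answers. In that case some derivation satisfies $|A_t|\ge\log_C t-1$ for all $t\ge 1$, with $C>1$ a constant.*

*(b) $P$ is fairly productive iff the sets $U_0,U_1,U_2,\dots$ are pairwise distinct.*

*Proof.* (a) Necessity follows from Lemma 1(2). Conversely, infinitely many partial answers have unbounded depth. Values of leaves have bounded depth, so by Lemma 1(1,4,5) the patterns $w(\bot)$ have unbounded depth too. Lemma 3 gives an infinite chain of projections. Since $c(\bot,\dots,b,\dots,\bot)=c^i(b)$, the derivation that follows this chain has partial answers $c_1\cdots c_t(\bot)$.

(b) Each $U_n$ is finite and determines $U_{n+1}$. So the sets are pairwise distinct iff their union is infinite. If a complete skeleton $S$ has an infinite value, the patterns $\mathrm{val}(S|n)\in U_n$ make the union infinite. Otherwise the union is finite by Lemma 4. Now apply Lemma 1(2). ∎

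**Corollary 1 (Inductive definitions are coinductive).** *A program with linear heads and infinitely many computed answers is fairly productive.*

*Proof.* A computed answer is the value of a finite complete skeleton, and so belongs to $U_n$ for all large $n$. ∎

The rate in Theorem 1(a) cannot be improved.

**Proposition 1 (The logarithmic rate is optimal).** *There is a productive binary program with linear heads in which every derivation satisfies $|A_t|=O(\log t)$.*

## 4 Loops: Deciding Productivity over the Numerals

In this section the signature consists of a unary symbol `s` and constants. The *height* of a finite term is its number of occurrences of `s`.

Binary clauses with linear heads can increment, decrement, copy and reset counters, and test them for zero. This class is thus Turing-complete. Productivity is nevertheless decidable for it. The reason is that the query is arbitrary: if a counter can be decreased for long enough, we may start the program at that point with the counter infinite. Doing this for one counter after another eventually exposes a loop.

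**Definition 5 (Productive loop).** A nonempty finite chain $w$ is a *productive loop* if the patterns $w^r(\bot)$, $r\ge1$, are all defined and have unbounded size.

**Lemma 5 (Large answers force a loop).** *Let $P$ be a program with linear heads over the numerals, with maximal predicate arity $d\ge1$. Let $n\ge2$ exceed the length of $P$ and the number of constants. If no chain of $P$ is a productive loop, then every argument of every $w(\bot)$ has height at most*
$$h_P=(2n)^{(2d+3)^d}.$$

**Lemma 6 (Lower bound).** *Productivity of binary programs with linear heads over the numerals is EXPSPACE-hard.*

**Theorem 2 (Productivity over the numerals is decidable).** *A program with linear heads over the numerals is productive iff one of its chains is a productive loop. This property is EXPSPACE-complete. For each fixed bound on predicate arity, it is decidable in nondeterministic logarithmic space, and hence in polynomial time.*

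*Proof.* If $P$ is productive, the proof of Theorem 1(a) gives some $w(\bot)$ with an argument of height greater than $h_P$. By Lemma 5, any such $w$ implies a productive loop. A productive loop in turn gives a productive derivation. So these three conditions are equivalent.

To test them, guess a predicate and start from its pattern $\bot$. Repeatedly apply a guessed projection, and accept when a height exceeds $h_P$. Only the current pattern is stored, with heights in binary. This takes space $O(d\log h_P)$, which is exponential in general and logarithmic for fixed $d$. Savitch's theorem and Lemma 6 complete the proof. ∎

## 5 Completeness Results: The Limits of Productivity Checking

The remaining entries of the table show that the hypotheses of Theorems 1 and 2 are needed. All hardness results are under many-one reductions.

**Proposition 2 (Richer signatures and fairness).** *For programs with linear heads:*

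*(a) productivity is $\Pi^0_1$-hard over every signature other than the numerals;*

*(b) fair productivity and ground-productivity are $\Pi^0_1$-hard over every signature.*

Example 3 shows how an equality test can stand in for pattern matching. Used systematically, it lets a program run a counter machine without producing anything.

**Proposition 3 (Repeated variables and ground limits).**

*(a) Over every signature, all three productivity properties are $\Sigma^1_1$-hard. This holds even for observationally productive binary programs in which just one head repeats a variable.*

*(b) If some function symbol has arity at least two, ground-productivity is $\Sigma^1_1$-hard for binary programs with linear heads.*

**Theorem 3 (Classification).** *For every finite signature with a constant and a non-constant function symbol, each problem in the table of Section 1 is complete for the class shown.*

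*Proof.* Each property asserts the existence of an infinite sequence satisfying an arithmetical condition, and so lies in $\Sigma^1_1$.

For linear heads, the partial answers form the closure of $U_0$ under the clause maps. If this closure is finite, saturation detects it. A repetition in the unfolding sequence is likewise detected in finite time. So Theorem 1 puts productivity and fair productivity in $\Pi^0_1$. Lemma 1(3) does the same for ground-productivity when all arities are at most one. The rest is Theorem 2 and Propositions 2 and 3. ∎

## 6 Related Work: Productivity in LP, Rewriting and Machines

The classical work on infinite derivations compares them with fixpoint semantics [19, 21]. Jaume [14] gives a semantics for the derivations that compute no infinite term. Coinductive LP [11] closes loops by unification, whether or not they produce anything.

The closest work is [16], which poses our question and gives an incomplete check for observational productivity. Fu and Komendantskaya [9] compare several notions of productivity, and require a ground limit for the global one. Komendantskaya and Li [17] certify productivity of individual derivations with regular answers, under restrictions on the program. These papers give no exact criterion for the global productivity of programs, and our proofs do not use their results. Their methods do apply to some programs with non-linear heads, such as `from(X,scons(X,Y)) ← from(s(X),Y)`, which Theorem 1 does not cover.

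In term rewriting, Endrullis, Grabmayer and Hendriks [6] show that productivity of a given term is $\Pi^0_2$-complete, and place some generalisations in the analytical hierarchy. That recurrence in nondeterministic computation leads to $\Sigma^1_1$ is classical [12]. The additional task in Proposition 3 is to exclude accidental productivity from every other query. Making term matching terminate by adding an argument is an idea also used in [9].

Machines started in arbitrary configurations have been studied since Hooper [13]; see also [15]. For a deterministic one-tape machine, counting configurations shows that head movement is either bounded or at least logarithmic; see [10]. That argument does not apply to programs, which can guess and store unboundedly much without reading more of the query. The closest precedent for Theorem 2 is the decidability of uniform boundedness and uniform mortality for two-counter machines [5].

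Skeletons [4] and bottom-up computation of non-ground answers [8] are standard. The proof of Lemma 5 adapts Rackoff's induction on counters [22] to threads of the kind used in size-change analysis [18]. The repeated squaring in Lemma 6 follows Lipton [20].

## 7 Applications

(1) For linear heads, non-productivity always has a finite certificate that can be found automatically. The same holds for the failure of fair productivity. For instance, [16] uses the program

0. `p(s(X1),X2,Y1,Y2) ← q(X2,X2,Y1,Y2)`
1. `q(X1,X2,s(Y1),Y2) ← p(X1,X2,Y2,Y2)`

to show the limits of static checks. Writing $e$ for $s(\bot)$, we compute $U_4=U_5=\{p(e,e,e,e),\,q(e,e,e,e)\}$. Infinite derivations of binary programs are fair, so no query produces an infinite term.

(2) Corollary 1 makes precise, for linear heads, the remark of [16] about inductive definitions. If the least Herbrand model is not the set of ground instances of finitely many atoms, then some fair derivation computes an infinite term.

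(3) For linear heads over `0` and `s`, productivity is easier than its observational approximation. Translate a counter machine into binary clauses as in Appendix A, and add $P_1$. The result is observationally productive iff the machine halts from every configuration, which is undecidable [1]. Theorem 2 decides productivity for all programs in this class.

## 8 Conclusions

For programs with linear heads, finite observations determine whether an infinite term can be computed. Over the numerals, and without fairness, this leads to an exact decision procedure. With unrestricted heads no arithmetical criterion exists, even when observational productivity is already known.

Our logarithmic rate is proved for derivations that follow a single branch. These are fair for binary programs. We leave open whether every fairly productive program with linear heads has a fair derivation whose output grows at least logarithmically in the number of breadth-first rounds.

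## Appendix A. Proofs

### Proof of Lemma 1: Values and derivations

(1) A finite derivation determines a skeleton, and solves the equations between its body atoms and the heads of the corresponding children. Solvability, and the mgu up to renaming, do not depend on the order in which equations are solved. So we may solve them bottom-up.

Consider a vertex $H\gets B_1,\dots,B_k$. By induction, its children have produced variable-disjoint linear atoms $b_i$. Unless symbols clash, the equations $B_i=b_i$ decompose into two kinds:

- $V=u$, where $V$ is a variable of some $b_i$ and occurs nowhere else in these equations. These are solvable and do not affect $H$.
- $X=t$, where $X$ is a clause variable. The terms $t$ are linear and pairwise variable-disjoint.

Variable-disjoint linear terms unify exactly when their patterns have a join, and the result is linear. So distinct clause variables $X$ receive variable-disjoint linear terms with patterns $\nu(X)$. As $H$ is linear, its instance is linear with pattern $\nu(H)$.

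(2) Consider a derivation from any query $A$, and let $S_t$ be its skeleton after $t$ steps. Then $A_t$ is the most general common instance of $A$ and $\mathrm{val}(S_t)$. If the increasing sequence $\mathrm{val}(S_t)$ has bounded size, it is eventually constant, and so is $A_t$ up to renaming. Hence a productive derivation remains productive when $A$ is replaced by the most general query.

A derivation is fair iff the union $S$ of the $S_t$ is complete. In that case each $S_t$ lies within some $S|n$, and conversely. Finally, every complete skeleton with a value is built by a breadth-first derivation.

(3) Let a complete skeleton $S$ have infinite value $a$. With arities at most one, the infinite arguments of $a$ are ground. Form a query by replacing them with distinct variables, and replacing $\bot$ by `0` in the other arguments. This query unifies with every $\mathrm{val}(S|n)$, and the common instances converge to an infinite ground atom.

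(4) The explicit description of $\nu$ gives
$$c(b_1,\dots,b_k)=\bigsqcup_i c^i(b_i)\quad(k\ge1),\qquad c^i(b\sqcup b')=c^i(b)\sqcup c^i(b'),$$
whenever the left sides are defined. Apply induction on the skeleton.

(5) Resolving the clauses of $w$ with one another gives a single binary clause. By (1), its head is linear with pattern $w(\bot)$, and it acts on finite patterns as $w$ does. So $w(b)$ results from $w(\bot)$ by filling placeholders with joins of subterms of $b$.

(6) Label the root by its value with $\bot$ replaced by `0`. Suppose a vertex has value $\nu(H)$ and label $g\sqsupseteq\nu(H)$. Since $H$ is linear, $g=\mu(H)$ for a finite ground assignment $\mu\sqsupseteq\nu$. Label the children by the $\mu(B_i)$ and continue. ∎

### Proof of Lemma 2: Shortest chains produce early

Put $a_t=c_{t+1}\cdots c_m(\bot)$ for $0\le t\le m$. By minimality,
$$|a_t|<N\le|a_0|\qquad(1\le t\le m).\tag{1}$$
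Fix $r$ and let $n=|c_1\cdots c_r(\bot)|$.

*Residuals.* Let $c_t=(H\gets B)$, so that $a_{t-1}=c_t(a_t)$. Suppose a variable occurs at position $u$ in $B$ and at position $u'$ in $H$. A node of $a_t$ at position $uv$ then has as its *residual* the node of $a_{t-1}$ at $u'v$. Since $H$ is linear, every node has at most one residual. Every node of $a_{t-1}$ is either a residual or a node of $H$. In the latter case we call it *created*.

For $t\le r$, an *origin* of a node $x$ of $a_t$ is a node that leads to $x$ by zero or more residual steps, and that either lies in $a_r$ or is created by one of $c_1,\dots,c_r$. Every node has an origin, and distinct nodes of $a_t$ have disjoint sets of origins.

*Counting.* Call a node of $a_0$ *inert* if it has just one origin and that origin lies in $a_r$. Let $I$ be the number of such nodes.

Positions of residuals depend only on the clauses. So a node of $a_0$ with a created origin is also a node of $c_1\cdots c_r(\bot)$, and there are at most $n$ of these. Every other non-inert node has at least two origins in $a_r$. Therefore
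$$|a_0|\le I+n+\tfrac12(|a_r|-I).$$
Together with (1), this gives $|a_0|-I\le2n$.

Each inert node of $a_0$ descends from exactly one node of each $a_t$, $t\le r$. Call those nodes inert too. Then $a_t$ has $I$ inert nodes, and by (1) it has at most $2n$ others.

*Blocks.* Let $1\le t\le r$. An inert node of $a_t$ has a position $uv$, where $B$ has a variable $X$ at $u$ and $H$ has $X$ at some $u'$. No other node shares its residual. So for every other occurrence $u''$ of $X$ in $B$, the pattern $a_t$ has no node at $u''v$, and hence none below it. This has two consequences.

First, the subterm at $uv$ is copied unchanged to $u'v$, and nothing else contributes to that copy. Applying this at every step shows that all nodes below an inert node are inert. Call the maximal subterms of inert nodes *blocks*. Then $a_r,\dots,a_0$ all contain the same multiset of blocks.

Second, a block plays no part in whether $c_t(a_t)$ is defined. If the blocks of $a_t$ are replaced by arbitrary terms, $c_t$ remains defined, and returns $a_{t-1}$ with the corresponding replacements.

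*Shortening.* The *shape* of $a_t$ is obtained by replacing every block by the same new marker. Apart from markers, a shape has at most $2n$ nodes. There are thus at most $C^{n+1}$ shapes, where $C$ depends only on the function and predicate symbols.

Suppose $a_t$ and $a_{t'}$ have the same shape, with $0\le t<t'\le r$. Then $a_{t'}$ is $a_t$ with its blocks permuted. Hence $c_1\cdots c_t(a_{t'})$ is defined, and equals $a_0$ with its blocks permuted. It has size $|a_0|\ge N$. The chain $c_1\cdots c_t\,c_{t'+1}\cdots c_m$ now contradicts minimality.

So the $r+1$ shapes are distinct, and $r<C^{n+1}$. ∎

### Proof of Lemma 4: Finite values are uniformly bounded

Call a finite skeleton an *$n$-skeleton* if its open leaves are exactly its vertices of depth $n$. Then $U_n$ is the set of values of $n$-skeletons.

*A finite family of side branches.* The finite and infinite ground atoms form a compact space in the usual tree metric [21]. For a finite pattern $a$, the set $[a]$ of ground atoms above $a$ is both open and closed. Put
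$$G_n=\bigcup_{a\in U_n}[a],\qquad G=\bigcap_nG_n .$$
The sets $G_n$ are open and closed, and truncation shows that they decrease.

If a complete skeleton $S$ has a value, then $[\mathrm{val}(S)]\subseteq G$. Conversely, let $g\in G$. For each $n$ there is an $n$-skeleton with value below $g$. By König's lemma there is a complete skeleton with value below $g$.

All these values are finite by hypothesis. So the closed set $G$ is the union of the open sets $[\mathrm{val}(S)]$. Compactness gives:

- a finite set $E$ of values $e=\mathrm{val}(S_e)$ of complete skeletons, with $G=\bigcup_{e\in E}[e]$;
- a number $n_0$ with $G_n=G$ for all $n\ge n_0$, since the closed sets $G_n\setminus G$ decrease to $\emptyset$.

*A binary program.* For each non-fact $c\in P$, choose one body atom and resolve each of the others with a member of $E$, read as a linear fact. Let $Q$ be the finite set of binary clauses obtained from all successful choices. By the proof of Lemma 1(1), they have linear heads and act as $b\mapsto c(e_1,\dots,b,\dots,e_k)$.

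Suppose the patterns $q(\bot)$, for chains $q$ over $Q$, had unbounded size. Lemma 3 would give an infinite chain $q_1q_2\cdots$ with unbounded values. Arrange the underlying clauses of $P$ along a branch, and attach $S_e$ wherever $e$ was used. This gives a complete skeleton $S$.

By monotonicity, $\mathrm{val}(S|n)$ is defined and lies below $q_1\cdots q_n(\bot)$. Each $e$ is finite, so it is the value of some truncation of $S_e$. Hence $\mathrm{val}(S)$ lies above every $q_1\cdots q_n(\bot)$, and is infinite. This contradicts the hypothesis. So some $D$ bounds the depth of all $q(\bot)$.

*Bounding $U_n$.* Let $S$ be an $n$-skeleton with a value, where $n\ge n_0$, and fix a ground labelling. The label of a vertex of depth $j\le n-n_0$ lies in $G_{n-j}=G$. It is therefore above some member of $E$.

Let $\ell$ be a leaf. Write $w_\ell=w'w''$, where $w'$ has length at most $n-n_0$ and $w''$ has length at most $n_0$. Replace each side branch along $w'$ by a member of $E$ below its label. This gives a chain $q$ over $Q$. The ground labelling and monotonicity show that $q(\bot)$ is defined, and $w'(\bot)\sqsubseteq q(\bot)$. So $w'(\bot)$ has depth at most $D$.

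There are finitely many possibilities for $w''(\mathrm{val}(\ell))$, independently of $n$. Let $D'$ bound their depths. By Lemma 1(4,5), $\mathrm{val}(S)$ has depth at most $D+D'$. Hence $\bigcup_nU_n$ is finite. ∎

### Proof of Proposition 1: The logarithmic rate is optimal

We use the SMART Turing machine, running on arbitrary two-way infinite tapes. It has a move in every configuration and has no periodic configuration [3]. In any $t$ steps it visits $O(\log t)$ cells; see [10] and [2, Section 1.3.1].

Represent states by predicates $q(L,R)$ and tape letters by unary symbols. The term $R$ begins with the scanned letter. A transition from $q$ to $q'$ that reads $a$ and writes $b$ becomes
$$q(L,a(R))\gets q'(b(L),R)\qquad\text{or}\qquad q(e(L),a(R))\gets q'(L,e(b(R))).$$
The first form moves right. The second, included for every letter $e$, moves left.

Derivations from most general queries are runs of the machine. Their partial answers record the initial contents of the inspected cells, and so have size $O(\log t)$. Unifying with a fixed query preserves this bound, since each query variable receives a join of subterms of that answer. Every infinite run inspects infinitely many cells, as otherwise it would reach a periodic configuration. So the program is productive. ∎

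### Proof of Lemma 5: Large answers force a loop

Write $\infty$ for $s(s(\cdots))$. Consider a chain $c_1\cdots c_m$, and put $a_t=c_{t+1}\cdots c_m(\bot)$.

*Threads.* A *cell* $(t,i)$ is the $i$th argument position at time $t$, where $0\le t\le m$. Suppose the $i$th head argument of $c_t$ is $s^k(X)$ and its $i'$th body argument is $s^l(X)$. We then link $(t-1,i)$ to $(t,i')$, with *gain* $k-l$. A *thread* is a path of links, possibly empty. Its gain is the sum of their gains.

Let $h(t,i)$ be the height of the $i$th argument of $a_t$. If the $i$th head argument of $c_t$ is ground, then $h(t-1,i)\le n$ and no link leaves that cell. If it is $s^k(X)$, then $h(t-1,i)$ is the maximum of $k$ and of the numbers $\text{gain}+h(t,i')$ over the links leaving the cell. By induction on $m-t$:

(†) Every thread from $(t,i)$ has gain at most $h(t,i)$, and some thread from $(t,i)$ has gain at least $h(t,i)-n$.

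*Runs.* A *run* of the chain is a sequence of ground atoms $g_0,\dots,g_m$, possibly containing $\infty$, such that each $g_{t-1}\gets g_t$ is an instance of $c_t$. Given a run, every $a_t$ is defined and $a_t\sqsubseteq g_t$. Conversely, a run exists whenever $a_0$ is defined, by Lemma 1(6).

In a run, the cells of a thread hold either only finite terms or only $\infty$. We call the thread *finite-valued* or *$\infty$-valued* accordingly. In the first case, its gain is its initial height minus its final height.

A *$j$-run* is a run in which every atom has at least $j$ arguments equal to $\infty$. Over all $j$-runs of all chains, let $x_j$ be the supremum of the gains of finite-valued threads, and $y_j$ that of $\infty$-valued threads. Empty suprema are $0$, so $x_d=0$. Put $z_j=x_j+2n$.

*Claim 1: if $x_j$ is finite, then $y_j\le n\,z_j^{2d+2}$.*

Take an $\infty$-valued thread in a $j$-run, and restrict the chain to the time span of the thread. Obtain $b_t$ from $a_t$ by putting $\infty$ in every argument where $g_t$ has $\infty$.

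Since $b_t\sqsubseteq g_t$, the pattern $c_t(b_t)$ is defined and lies below $g_{t-1}$. Finite cells link only to finite cells, so $c_t(b_t)$ agrees with $a_{t-1}$ on finite cells. Hence
$$c_t(b_t)\sqsubseteq b_{t-1}.\tag{2}$$

By (†), the finite arguments of $b_t$ have height at most $x_j+n$. Each argument therefore has at most $nz_j$ possible values. The pair consisting of $b_t$ and the argument position of the thread at time $t$ has at most $nd(nz_j)^d\le z_j^{2d+2}$ possible values.

Each link gains at most $n$. If the thread gains more than $n\,z_j^{2d+2}$, its accumulated gain reaches a new maximum more than $z_j^{2d+2}$ times. Two such times $t<t'$ carry the same pair. Let $w=c_{t+1}\cdots c_{t'}$.

By (2), $w(b_t)\sqsubseteq b_t$, so all $w^r(\bot)$ are defined. Moreover, $w$ has a thread of positive gain from one argument position to itself. Repeating it and using (†) shows that the $w^r(\bot)$ are unbounded. So $w$ is a productive loop, contrary to the hypothesis.

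*Claim 2: for $j<d$, we have $x_j\le y_{j+1}+n$.*

Take a finite-valued thread of gain $\gamma$ in a $j$-run, and again restrict to its time span. Its first cell has height at least $\gamma$. Let $Z$ be the set of cells reachable by threads from that cell. Cut the run at the first time a cell of $Z$ has height at most $n$, if there is such a time. In either case, $Z$ contains a thread that spans the remaining run and has gain at least $\gamma-n$.

Put $\infty$ in all cells of $Z$. The result is still a run. Indeed, before the last time, a cell of $Z$ has height greater than $n$, so the head argument it meets has the form $s^k(X)$. The variable $X$ occurs nowhere else in that head, and its body occurrences are exactly the linked cells. We may therefore reassign $X$ to $\infty$.

The set $Z$ contained a finite cell at every time, so the new run is a $(j+1)$-run. Hence $\gamma-n\le y_{j+1}$.

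*Conclusion.* We have $z_d=2n$, and the two claims give
$$z_j\le n\,z_{j+1}^{2d+2}+3n\le z_{j+1}^{2d+3}.$$
Thus $z_0\le h_P$. Every chain with a defined value has a run with only finite terms. By (†), its value has arguments of height at most $x_0+n\le h_P$. ∎

### Proof of Lemma 6: Lower bound

The following problem is EXPSPACE-hard; see [7]. Given a counter machine $M$ and a number $n$ in unary, does $M$ accept from zero counters while keeping all counters below $N_n$, where $N_k=2^{2^k}$? We may assume that the initial state is not accepting.

We describe a nondeterministic register program. It becomes a logic program with one predicate per control point and one argument per register. Increment, decrement and zero test become
$$\begin{aligned}q(..,X,..)&\gets q'(..,s(X),..),\\ q(..,s(X),..)&\gets q'(..,X,..),\\ q(..,0,..)&\gets q'(..,0,..).\end{aligned}$$
Copying a register, and assigning or testing a fixed numeral, are similar. All heads are linear. An unsuccessful test or decrement blocks.

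For $0\le k\le n$ we define a procedure $\mathit{check}_k$ with registers $y_k,u_k,v_k,r_k$. A call $\mathit{check}_k(x)$ copies $x$ to $y_k$ and stores the number of its call site in $r_k$. The return tests $r_k$ and jumps accordingly. The procedure $\mathit{check}_0$ tests that $y_0$ is $0$ or $1$. For $k\ge1$, the body of $\mathit{check}_k$ is

```
u_k := 0;  v_k := 0
repeat any number of times:
    decrement y_k
    either  u_k := u_k + 1   or   (u_k := 0;  v_k := v_k + 1)
    check_{k-1}(u_k);  check_{k-1}(v_k)
test y_k = 0
```

The pair $(v_k,u_k)$ increases lexicographically. By induction, the loop can be completed any number of times up to $N_{k-1}^2-1$, and no more. So a call $\mathit{check}_k(x)$ can return exactly when $x$ is a numeral below $N_k$.

The main program resets the counters of $M$ and simulates $M$, calling $\mathit{check}_n$ on every counter after every step. On acceptance it decrements one further register $z$ and restarts. If $M$ accepts within the bound, a query with a variable for $z$ has a productive derivation.

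For the converse, take a productive derivation from a most general query, starting at any control point.

The derivation cannot stay inside the procedures forever. Otherwise, let $k$ be least such that it eventually stays in procedures of index at most $k$. Then $k\ge1$. It never again returns from $\mathit{check}_k$, since any return leads to $\mathit{check}_{k+1}$ or to the main program. So it completes the loop of $\mathit{check}_k$ infinitely often. In a ground labelling of a long prefix, the heights of $(v_k,u_k)$ then increase lexicographically, while staying below $N_{k-1}$ after each complete iteration. This is impossible.

So the derivation reaches the main program. From then on, all calls are entered at the start and return to their call sites. After a full round of checks, the counters of $M$ are ground. Procedure registers are assigned before they are read in each call. Thereafter only the decrement of $z$ can instantiate the query, so it occurs infinitely often. Between two consecutive such decrements lies an accepting computation of $M$ within the bound. ∎

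### Proof of Proposition 2: Richer signatures and fairness

Choose a non-constant symbol $f$. In this proof and the next, $s(t)$ abbreviates $f(t,0,\dots,0)$.

(a) By Hooper's theorem [13, 15], it is $\Pi^0_1$-hard to decide whether a Turing machine has an infinite run from some configuration, with arbitrary infinite tape.

If there is a second non-constant symbol $g$, put $s'(t)=g(t,0,\dots,0)$. Otherwise $f$ has arity at least two, and we put $s'(t)=f(t,s(0),0,\dots,0)$. In both cases $s(t)$ never unifies with $s'(t')$.

Encode tape letters by distinct words of equal positive length over $\{s,s'\}$, and translate the machine as in Proposition 1. Add an argument that is $s(Z)$ in every head and $Z$ in every body. Derivations from most general queries correspond to runs, and all the infinite ones are productive. So the program is productive iff the machine has an infinite run.

(b) Take a deterministic two-counter machine with initial state $q_0$. Translate it as in Lemma 6, with no clause for its halting state. Append a nullary atom $\mathit{start}$ to every body, and add
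$$\mathit{start}\gets q_0(0,0),\qquad \mathit{nat}(s(X))\gets\mathit{nat}(X),\mathit{start}.$$

Every complete skeleton contains a $\mathit{start}$ vertex. If the skeleton has a value, the leftmost branch below that vertex follows the machine's computation from zero counters. So if the machine halts, no complete skeleton has a value, and the program is not fairly productive. If it does not halt, the query $\mathit{nat}(X)$ fairly computes the ground atom $\mathit{nat}(s(s(\cdots)))$. ∎

### Proof of Proposition 3: Repeated variables and ground limits

It is $\Sigma^1_1$-hard to decide whether a primitive recursive tree $T\subseteq\mathbb N^*$ has an infinite branch [23]. Identify finite sequences with numbers by a computable bijection.

From $T$ we build a nondeterministic counter machine with increments, blocking decrements and zero tests. It has states $\mathit{begin}$ and $\mathit{end}$, no instruction leaving $\mathit{end}$, and the following properties.

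- From $\mathit{begin}$ with counters $(u,0,\dots,0)$, it can reach $\mathit{end}$ with first counter $u'$ iff $u'\in T$ extends $u$ by one entry.
- Every control path from $\mathit{begin}$ to $\mathit{end}$ passes a zero test of the first counter.

For the second property, the machine starts by moving the first counter to another counter and back. It then guesses an entry and evaluates membership in $T$.

Represent states by predicates $q(\vec X,Z)$, where the instructions pass $Z$ on unchanged. Translate increments and zero tests as in Lemma 6, and add the *output clause*
$$\mathit{end}(\vec X,s(Z))\gets\mathit{begin}(X_1,0,\dots,0,Z).$$
Parts (a) and (b) translate decrements differently, but both translations are correct on numerals. In both cases, therefore:

- If $T$ has an infinite branch, the query $\mathit{begin}(u,0,\dots,0,Z)$, with $u$ the empty sequence, computes an infinite ground atom. The derivation is fair, since the program is binary.
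- If any derivation uses the output clause infinitely often, then $T$ has an infinite branch. Indeed, the first use resets all counters but the first. After the next zero test of that counter, all counters are numerals. Every later round then extends the current sequence within $T$.

It remains to show that every derivation of the required kind uses the output clause infinitely often.

(a) Translate decrement instruction number $j$, from $q$ to $q'$ on counter $i$, as
$$\begin{aligned}q(\vec X,Z)&\gets\mathit{pred}(s^j(0),X_i,0,\vec X,Z),\\ \mathit{ret}(s^j(0),Y,\vec X,Z)&\gets q'(\vec X[i:=Y],Z).\end{aligned}$$
Add two shared clauses, which find a predecessor by counting upwards:
$$\begin{aligned}\mathit{pred}(R,U,Y,\vec X,Z)&\gets\mathit{pred}(R,U,s(Y),\vec X,Z),\\ \mathit{pred}(R,s(Y),Y,\vec X,Z)&\gets\mathit{ret}(R,Y,\vec X,Z).\end{aligned}$$
Only the last head is non-linear.

Consider an infinite derivation, from any query, with finitely many output steps. If it uses only the counting clause, it instantiates nothing. Otherwise, from some point on there are no output steps and every $\mathit{pred}$ goal has a ground third argument. Each later step either leaves the variables of the goal uninstantiated, up to renaming, or binds some of them to ground terms. No clause has existential variables, so the latter happens only finitely often. The derivation is not productive.

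Finally, give every predicate one more argument, equal to `0` in heads and to a fresh variable in bodies. This affects none of the three productivity properties. A fresh variable is not an instance of `0`, so every term-matching derivation now stops after at most one step. The counting clause still gives an infinite derivation by unification. The program is thus observationally productive.

(b) Let $f$ have arity $m\ge2$. Translate a decrement as
$$q(..,f(X_i,V_2,\dots,V_m),..)\gets q'(..,X_i,..),$$
with fresh variables $V_2,\dots,V_m$. All heads are now linear.

Consider a derivation from a query $A$ with finitely many output steps, and let $a$ be the value of its skeleton. The last argument of $a$ is finite. Each counter argument is either finite or equal to the infinite term $\kappa=f(\kappa,\bot,\dots,\bot)$.

In the limit, each variable of $A$ receives the join of finitely many subterms of $a$, with $\bot$ standing for a variable that is never instantiated. Such a join is either finite, or is the join of $\kappa$ with a finite term and so contains $\bot$. The limit therefore cannot be both infinite and ground. ∎
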